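# A Schedule-Independent Limit on Mode Selection in Annealed Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Curie–Weiss model with $N$ spins and a field of order $1/N$, annealed Gibbs samples retain only a fraction $c$ of the log-odds between the two modes. Ali, Khan and Ahmad found a law for $c$ on linear cooling ramps. We ask how large $c$ can be made in $T$ sweeps by any temperature schedule, with pauses and any number of reheatings allowed. We prove that the optimum is of order
$$\min\Big\{\sqrt{T/N},\ \big[\log(e+T/\sqrt N)/N\big]^{1/4}\Big\},$$
and that a schedule with two temperatures attains this order. After $\sqrt N$ sweeps, further time helps only through the fourth root of its logarithm. Retaining any fixed fraction of the log-odds takes time exponential in $N$. If the temperature may instead respond to the magnitude of the magnetization, the optimum is of order $\sqrt{T/N}$ until $T$ is of order $N$. Beyond that, a rule that sees neither the field nor the sign of the magnetization gives $c\to1$.

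## 1 Introduction

An annealed sampler can find every mode of a distribution and still give the modes the wrong weights. Ali, Khan and Ahmad (2026) measured this error in the Curie–Weiss (CW) model by the fraction $c$ of the equilibrium log-odds that survives in the samples. Starting from the selection probability of Kondepudi and Nelson (1983), they obtained $c\propto T^{1/4}N^{-1/2}$ for a weak field and a linear ramp of $T$ sweeps, and checked it numerically. We ask how much of this loss is due to the ramp, and how much no schedule can avoid.

A ramp has two apparent weaknesses. It spends little time near the transition, where the field can still influence the choice of mode, and it passes the transition only once. Pausing removes the first weakness. Reheating might remove the second: each partial reheating could keep the bias gained so far, and each cooling could add to it.

We show that pausing helps and that reheating gains at most a constant factor more. The main work is an upper bound that holds for every bounded measurable schedule. It cannot rest on a bottleneck of the chain, since a schedule can remove the bottleneck whenever it likes. We then show that the limit comes from fixing the schedule in advance, by finding the optimum under feedback.

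## 2 Background

**The model and the sampler.** For $N=2n$ spins $x_i\in\{-1,+1\}$, the CW distribution is
$$\pi_\beta(x)\propto\exp\Big[\frac{\beta}{2(N-1)}\sum_{i\ne j}x_ix_j+\beta G\sum_ix_i\Big],\qquad G=\frac hN .$$
We fix $h>0$ and a target inverse temperature $\beta_f>1$. The sampler starts from independent unbiased spins and redraws each spin at rate one from its conditional distribution. A unit of time is a *sweep*. These are the continuous-time dynamics of the exact chain of Ali et al.

**Schedules and feedback rules.** Fix $B\ge\beta_f$. A *schedule* is any deterministic measurable function $\beta:[0,T]\to[0,B]$, which may depend on $N$ and $h$. A *feedback rule* chooses $\beta(t)\in[0,B]$ as a predictable function of the past of $|m|$, where $m=N^{-1}\sum_ix_i$. Such a rule observes the interaction energy but cannot tell the two modes apart.

**What we optimize.** Let $q_{\rm chain}$ and $q_{\rm eq}$ be the probabilities of $m>0$ given $m\neq0$, at time $T$ and under $\pi_{\beta_f}$ respectively. The retained fraction is
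$$c=\frac{\operatorname{logit}q_{\rm chain}}{\operatorname{logit}q_{\rm eq}} .$$
The denominator tends to $2\beta_fh\bar m$, where $\bar m$ is the positive solution of $\bar m=\tanh\beta_f\bar m$. Indeed, $|m|$ concentrates at $\bar m$ and the field contributes the bounded weight $e^{\beta_fhm}$. We write $c^*(N,T)$ for the supremum of $c$ over schedules, and $c^{\rm fb}(N,T)$ for the supremum over feedback rules.

**Conventions.** Throughout, $N$ is even and sufficiently large. The constants $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $h,\beta_f,B$. So does the sufficiently small constant $\epsilon>0$. We put $L=\log(e+T/\sqrt N)$.

## 3 The best schedule

**Theorem 1.** *For $\log N\le T\le e^{\epsilon N}$,*
$$c^*(N,T)\asymp\min\Big\{\sqrt{T/N},\ (L/N)^{1/4}\Big\}.$$
*This order is attained by holding one value $\beta_1\le\beta_f$ for $T/2$ sweeps and then holding $\beta_f$.*

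Appendices A and B prove the upper bound, and Appendix C proves the lower bound.

**Two regimes.** The two-step schedule picks, roughly, the lowest temperature at which the chain has time to equilibrate, and then freezes the bias it finds there. That bias is proportional to the typical $|m|$. For $T\ll\sqrt N$ this gives $1-\beta_1\asymp1/T$ and $|m|\asymp\sqrt{T/N}$. For $T\gg\sqrt N$ the chain can cross a barrier of height $N(\beta_1-1)^2\asymp L$, and then $|m|\asymp(L/N)^{1/4}$.

**Consequences.** For $\log^2N\le T\le N$, the two-step schedule achieves in $O(\sqrt T)$ sweeps what the law of Ali et al. gives a ramp in $T$ sweeps. The theorem also shows that their fourth-root growth must fail once $T\gg N\log N$. Their derivation assumes $T\ll N$, although their numerics agree with it somewhat beyond that range.

For every subexponential $T$ and every schedule, the favored mode receives probability $\frac12+o(1)$. The samples therefore stay at total variation distance at least $q_{\rm eq}-\frac12-o(1)$ from the target. At $h=0$, annealing samples the model in polynomial time (He et al., 2026, Theorem 7.5). Changing the energy by a bounded amount thus raises the cost from polynomial to exponential, whatever the schedule.

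**Why reheating does not accumulate bias.** The bias is a time integral of the sensitivity of the final sign to a small push. A run that visits $m=0$ forgets its sign, and each run has only one last visit. The proof charges the sensitivity to that last visit.

Heuristically, a visit across a barrier of height $\ell$ carries a bias of order $(\ell/N)^{1/4}$, and barriers much higher than $L$ are not crossed. For an irregular schedule the instantaneous barrier means little. We replace it by a quantity defined through an ordinary differential equation, and make the charge with an entropy inequality.

## 4 Selection with feedback

**Theorem 2.** *For $\log N\le T\le\epsilon N$, we have $c^{\rm fb}(N,T)\asymp\sqrt{T/N}$. If $T/N\to\infty$, there is a feedback rule that uses only $\beta\in\{0,\beta_f\}$, does not depend on $h$, and gives $c\to1$ for every fixed $h>0$.*

Feedback therefore improves the order of $c$ exactly when $T\gg\sqrt N$. The proof is in Appendix D.

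**The rule.** In the positive mode the field pushes $|m|$ outward, and in the negative mode it pushes $|m|$ inward. The rule cools the run and adds up the evidence for an outward push. It keeps the run if this sum reaches a threshold $\sigma$, and otherwise reheats it. Kept runs have log-odds close to $2h\sigma$ for every $h$, so $\sigma=\beta_f\bar m$ reproduces the equilibrium value. This is an application of Wald's (1945) sequential test, and it resembles kinetic proofreading (Hopfield, 1974).

## 5 Limitations and related work

The theorems give orders of magnitude. They do not decide whether reheating improves the constant. They concern one mean-field model, with continuous time and bounded $\beta$, and the upper bound uses the concavity of its drift.

**Related work.** The closest work is that of Ali et al., who treat linear ramps. Levin, Luczak and Peres (2010) analyze the chain at fixed temperature. He et al. (2026) prove upper bounds on annealing times and, for asymmetric phases, supply the weights at initialization.

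Exponential lower bounds are known for tempering across the first-order transition of the Potts model (Bhatnagar and Randall, 2015), for tempered Langevin dynamics with a distant mode (Chehab et al., 2024), and for finding large independent sets (Chen et al., 2023). Here both modes are found easily and only their weights are wrong. We know of no earlier result that determines this error up to constants over all schedules.

Nonmonotone schedules can help in optimization (Hajek and Sasaki, 1989). Temperature changes that depend on the state underlie tempered transitions (Neal, 1996) and the swapping algorithm, which is polynomial for the zero-field CW model (Madras and Zheng, 2003). Theorem 2 adds the exact order, and a rule that does not use the field.

Our proof uses the duality of Siegmund (1976) and entropy dissipation in the style of Bakry, Gentil and Ledoux (2014). The bound $\sqrt{T/N}$ is a fluctuation–response inequality of a standard kind (Dechant and Sasa, 2020).

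**Conclusion.** A pause near the transition is, up to a constant, the best that a fixed schedule can do. Correct mode weights require exponentially many sweeps without feedback, and on the order of $N$ sweeps with it.

## Appendix A. The response to the field

**Exact chain.** The variable $K=\frac12\sum_ix_i\in\{-n,\dots,n\}$ moves up and down at rates
$$W_k^+=\tfrac{n-k}2[1+\tanh(y_k+\beta G)],\qquad W_k^-=\tfrac{n+k}2[1-\tanh(y_{k-1}+\beta G)],$$
where $y_k=\beta(2k+1)/(N-1)$.

Let $D=\mathbb E\operatorname{sgn}K_T$. Under any rule, $K$ leaves $0$ at a rate $\gtrsim n$ and enters it at a rate at most $N$, so $\mathbb P(K_T\ne0)\gtrsim1$. Since $2q_{\rm chain}-1=D/\mathbb P(K_T\ne0)$, we have $c\asymp D$ whenever $D\ge0$ is below a small constant. It therefore suffices to estimate $D$.

**The information bound.** The field changes each rate by a factor $1+O(1/N)$. Under any feedback rule, the relative entropy between the path laws with and without the field is therefore $O(T/N)$. Without the field, $D=0$ by symmetry. Pinsker's inequality gives
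$$|D|\lesssim\sqrt{T/N}.\tag{1}$$
From here through Appendix C, $\beta(t)$ is a schedule, and time derivatives are understood almost everywhere.

**The symmetric chain.** Write $\tanh(y+\beta G)=\theta(y)+\phi(y)$ with $\theta$ odd and $\phi$ even. On $[0,2B]$ we have $\phi\asymp\beta/n$ and $\phi'=O(1/n)$. Also $-\theta''(y)\asymp y$ there, because $\theta$ is odd and tends to $\tanh$ in $C^3$. With $\theta_k=\theta(y_k)$, the *symmetric chain* has up and down rates
$$U_k=\tfrac{n-k}2(1+\theta_k),\qquad V_k=\tfrac{n+k}2(1-\theta_{k-1}).$$
Their first differences in $k$ are $O(1)$ and their second differences are $O(1/n)$. Moreover $U_0=V_0$, and $V_k\asymp n$ for $k\ge0$.

Put $d_k=U_k-V_k$, $\lambda_k=d_{k+1}-d_k$ and $\lambda=\lambda_0=\beta-1+o(1)$. With $\nabla^2$ the centered second difference, expansion gives, for $1\le k<n$,
$$\lambda_{k-1}-\lambda_k=-\tfrac12\big[(n-k-1)\nabla^2\theta_k+(n+k-1)\nabla^2\theta_{k-1}\big]\asymp\beta^3k/n^2 .$$
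Summing, we obtain for $k\ge0$
$$\lambda-\lambda_k\asymp\frac{\beta^3k^2}{n^2},\qquad d_k-k\lambda_k\asymp\frac{\beta^3k^3}{n^2},\qquad \lambda k-d_k\asymp\frac{\beta^3(k^3-k)}{n^2}.\tag{2}$$

**Sensitivity.** Let $u_t(k)$ be the expected sign at time $T$ of the symmetric chain started from $k$ at time $t$. It is odd in $k$. For $k>0$ it equals the probability of avoiding $0$ until $T$. Set $w_k=u_t(k+1)-u_t(k)$ for $0\le k<n$, with $w_{-1}=w_0$ and $w_n=0$. The backward equation gives
$$-\dot w_k=U_{k+1}(w_{k+1}-w_k)+V_k(w_{k-1}-w_k)+\lambda_kw_k,\qquad w_k(T)=\mathbf 1_{k=0}.\tag{3}$$
Hence $w\ge0$. The differences $w_{k-1}-w_k$, $1\le k<n$, solve a backward linear system with nonnegative off-diagonal coefficients, nonnegative terminal values and source $(\lambda_{k-1}-\lambda_k)w_k\ge0$. So **$w_k$ is nonincreasing in $k$**.

Applied to $u_t$, the difference between the true and symmetric generators is even in $k$. For $k\ge0$ it equals
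$$\tfrac{n-k}2\phi(y_k)w_k+\tfrac{n+k}2\phi(y_{k-1})w_{k-1}\asymp\beta w_{k-1}.\tag{4}$$
Since $\mathbb Eu_0(K_0)=0$, integration gives
$$D\asymp\int_0^T\beta\,\mathbb Ew_{|K_t|-1}\,dt.\tag{5}$$

**The inward chain.** Let $X$ be the chain on $\{0,\dots,n\}$ with $X_0=|K_0|$, up rates $\tilde U_k=W^-_{-k}$, and down rates $\tilde V_k=W^+_{-k}$, with the down jump at $0$ suppressed. The differences $U_k-\tilde U_k$ and $\tilde V_k-V_k$ are nonnegative and $O(1)$, and their first differences are $O(1/n)$.

At any level, $|K|$ moves up at least as fast as $X$ and down at most as fast. We can therefore couple them with $X_t\le|K_t|$. By the monotonicity of $w$,
$$D\lesssim R:=\int_0^T\beta\,\mathbb Ew_{X_t-1}\,dt.\tag{6}$$
We write $\mu_k=\mathbb P(X_t=k)$ and $F_k=\mathbb P(X_t\le k)$, with $\mu_{-1}=F_{-1}=0$.

## Appendix B. The upper bound for every schedule

By (1) and (6), it remains to prove $R\lesssim(L/n)^{1/4}$.

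### B.1 A scale and a clock

Define $z(t)$ by $z(0)=\sqrt n$ and
$$\dot z/z=\lambda-\alpha+\nu,\qquad\alpha=\beta^3z^2/n^2,\qquad\nu=n/z^2 .$$
The right side is positive at $z=\sqrt n/2$. It is negative at $z=Cn$, as one sees by treating $\beta\le\frac12$ and $\beta>\frac12$ separately. Thus
$$\sqrt n\lesssim z\lesssim n,\qquad\alpha+\nu\lesssim1,\qquad\nu\gtrsim1/z\gtrsim 1/n.$$

Let $\vartheta(t)=\int_0^t(\alpha+\nu)$. An initial period at $\beta=0$ changes neither the sampler's law nor $z$, and advances $\vartheta$ at unit speed. By prepending less than one sweep, and defining $X$ for the extended schedule, we may assume that $\vartheta(T)$ is an integer.

The *blocks* are the intervals $I_j=\vartheta^{-1}[j-1,j]$. Their lengths satisfy $\tau_j\gtrsim1$, and $\nu_j=\int_{I_j}\nu$ satisfies $1/n\lesssim\nu_j\le1$. The next lemma shows that $1/\nu_j$ acts as a barrier height.

**Lemma 3.** *There is a constant $C_*\ge1$ such that, for every schedule,*

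*(a) $\mathbb EX_t^2\lesssim z^2$;*

*(b) $F_k\lesssim(k+1)/z$;*

*(c) $\int_{I_j}\nu z\mu_0\,dt\ge e^{-C_*/\nu_j}$.*

*Proof.* (a) By (2) and Jensen's inequality, $Y=\mathbb EX_t^2/z^2$ satisfies
$$\dot Y\le2(\alpha-\nu)Y-\alpha Y^2/C+C\nu .$$
This is negative when $Y$ exceeds a constant, and $Y(0)=\frac12$.

(b) The distribution function solves $\dot F_k=\tilde V_{k+1}(F_{k+1}-F_k)+\tilde U_k(F_{k-1}-F_k)$. Put $y=(k+1)/z$ and $f(y)=y-y^2/(2y_*)$. Substitute $f(y)$ for $F_k$ in this equation. For $y\le y_*$, (2) shows that the left side minus the right side is at least
$$f'(y)\big[\alpha y(1-Cy^2)-\nu y-C/z\big]+\nu/(Cy_*).$$
This is nonnegative for a small constant $y_*$. Choose $C_1$ so that $C_1f>1$ on $[y_*/2,3y_*/2]$ and, at time $0$, $C_1f(y)\ge F_k$ for $y\le y_*$. The comparison principle gives $F_k\le C_1f(y)$ for $y\le y_*$ at all times. For larger $y$ the claim is trivial.

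(c) Let $\Theta=C_2/\nu_j$ with $C_2$ large. On $I_j$ solve $\dot\xi=-\lambda\xi$, starting from $\xi z=\Theta$. Then $\xi z\in[\Theta/e,e\Theta]$ throughout the block. We have
$$\tilde U_k(e^{-\xi}-1)+\tilde V_k(e^\xi-1)\ge-\xi\lambda k+n\xi^2/C .$$
Accounting for the suppressed jump at $0$, we find that $\varphi=\mathbb Ee^{-\xi X_t}$ obeys
$$\dot\varphi\ge\Theta^2\nu\varphi/C-C\Theta e^\Theta\,\nu z\mu_0 .$$
At the start of the block, $\varphi\ge e^{-C\Theta}$ by (a) and Jensen's inequality. At its end, $\varphi\le1$. An integrating factor gives
$$C\Theta e^\Theta\int_{I_j}\nu z\mu_0\,dt\ge e^{-C\Theta}-e^{-C_2\Theta/C}.$$
For large $C_2$ this proves (c). ∎

**The last visit to zero.** Put $A=\mathbb Eu_t(X_t)\in[0,1]$ and $J=n\mu_0w_0$. By (4),
$$\dot A=\tilde U_0\mu_0w_0+O(\beta\,\mathbb Ew_{X_t-1}).$$
Also $A\le w_0\mathbb EX_t\lesssim zw_0$, so $J\gtrsim\nu z\mu_0A$. Together with Lemma 3(c), these facts give
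$$\int_0^T(J+|\dot A|)\,dt+\sum_je^{-C_*/\nu_j}\min_{I_j}A\ \lesssim\ 1+R.\tag{7}$$

### B.2 Localization

Fix a smooth nonincreasing $\chi$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a large parameter $Q$, put $g_k=\chi(k/(Qz))$ and $v_k=g_kw_k$. Then $v$ is nonincreasing. Constants do not depend on $Q$ until we fix it in B.4. Write $\langle v,\Phi\rangle=\sum_{k=0}^{n-1}v_k\Phi_k$, and define
$$M=z\langle v,\mu\rangle,\qquad\Gamma=n\sum_{k=0}^nv_{k-1}|\mu_k-\mu_{k-1}|,\qquad Z=(\alpha+\nu)M+\Gamma .$$
Summation by parts gives
$$\sum_{k=0}^nv_{k-1}(\mu_k-\mu_{k-1})=\mathbb E[v_{X-1}-v_X]\ge0.\tag{8}$$

By Lemma 3(a), $\mathbb Eg_X\ge\frac12$ for large $Q$. Chebyshev's correlation inequality for monotone functions, together with (8), then gives
$$z\,\mathbb Ew_X\le2M,\qquad\mathbb E[Xw_X]\lesssim M,\qquad\mathbb Ew_{X-1}\le2(M/z+\Gamma/n).\tag{9}$$
Since $w$ is nonincreasing, we also have
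$$\sum_{0\le k\le3Qz}w_kF_k\lesssim QM,\qquad\sum_{0\le k\le3Qz}w_k\lesssim QA.\tag{10}$$
The first sum equals $\mathbb E\sum_{X\le k\le3Qz}w_k$, which is at most $4Qz\,\mathbb Ew_X$. For the second, Lemma 3(b) provides $k_0\asymp z$ with $\mathbb P(X\ge k_0)\ge\frac12$, so that $\sum_{k<k_0}w_k\le2A$.

For a time-dependent sequence $\Phi_0,\dots,\Phi_n$ and $0\le k<n$, define
$$\mathcal D\Phi_k=\dot\Phi_k-V_{k+1}(\Phi_{k+1}-\Phi_k)-\mathbf 1_{k\ge1}U_k(\Phi_{k-1}-\Phi_k).$$

**Lemma 4.** *If $Q$ is large and $\Phi_k\ge0$ for $k\ge\min(z,n)$, then*
$$\frac d{dt}\langle v,\Phi\rangle\ge\langle v,\mathcal D\Phi\rangle-\frac{C\nu}{Q^2}\sum_{0\le k\le3Qz}w_k|\Phi_k| .$$

*Proof.* Summation by parts, with $U_0=V_0$ and $U_n=0$, gives
$$\frac d{dt}\langle v,\Phi\rangle=\langle v,\mathcal D\Phi\rangle+V_nv_{n-1}\Phi_n+\langle\mathcal R,\Phi\rangle,$$
where $\mathcal R_k=\dot v_k+U_{k+1}(v_{k+1}-v_k)+V_k(v_{k-1}-v_k)+\lambda_kv_k$. By (3), $\mathcal R$ vanishes outside $[Qz-1,2Qz+1]$.

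Now expand $v=gw$. The cross terms are products of increments of two nonincreasing sequences, so they are nonnegative. By (3) and Taylor's formula,
$$\mathcal R_k\ge w_k\Big[\frac{\chi'(k/(Qz))}{Qz}\Big(U_{k+1}-V_k-k\frac{\dot z}z\Big)-\frac{C\nu}{Q^2}\Big].$$
For $k\ge Qz$, (2) bounds the inner parenthesis by $k\alpha(1-Q^2/C)-k\nu+C$. This is negative for large $Q$, because $\nu z\gtrsim1$. Since $\chi'\le0$, the lemma follows. ∎

**The forward equations.** Put $\Delta_k=|\mu_k-\mu_{k-1}|+|\mu_{k+1}-\mu_k|$, so that $n\langle v,\Delta\rangle\le2\Gamma$. For $k\ge1$,
$$\begin{aligned}\mathcal D\mu_k={}&(\tilde V_{k+1}-V_{k+1})(\mu_{k+1}-\mu_k)+(\tilde U_{k-1}-U_k)(\mu_{k-1}-\mu_k)\\&+(\tilde V_{k+1}-\tilde V_k+\tilde U_{k-1}-\tilde U_k)\mu_k .\end{aligned}$$
Thus $\mathcal D\mu_k=-\lambda_k\mu_k+O(\mu_k/n+\Delta_k)$. This also holds at $k=0$, where $\mathcal D\mu_0$ and $\mu_0$ are both $O(\Delta_0)$. Next, $\mathcal D(k\mu)_k=k\mathcal D\mu_k-V_{k+1}\mu_{k+1}+U_k\mu_{k-1}$. Using also $\tilde U\le U$ and $\tilde V\ge V$, we obtain
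$$\begin{aligned}\mathcal D(z\mu)_k&=(\lambda-\lambda_k-\alpha)z\mu_k+O(\nu z\mu_k+n\Delta_k),\\\mathcal D(k\mu)_k&=(d_k-k\lambda_k)\mu_k+O(\nu z\mu_k+n\Delta_k),\\\mathcal DF_k&\ge-U_0\mu_0\mathbf 1_{k=0}.\end{aligned}\tag{11}$$

Lemma 4 with $\Phi=z\mu$ now gives $\dot M\ge-CZ$. At the endpoints, $M(T)=z\mu_0\lesssim1$ and $M(0)\le\sqrt n\max_k\mu_k\lesssim1$.

Let $Z_j=\int_{I_j}Z$, with $Z_{j+1}=1$ if $I_j$ is the last block. Compare $M$ on $I_j$ with its average over $I_{j+1}$ against $d\vartheta$, or with $M(T)$ for the last block. This gives
$$\max_{I_j}M\lesssim Z_j+Z_{j+1}.\tag{12}$$

### B.3 The entropy inequality

**Lemma 5.** *Let $\ell(t)\ge1$ be Lipschitz, and put $H_k=F_k+e^{-\ell}$. There is an absolutely continuous function $\mathcal E(t)$ with $|\mathcal E|\lesssim Q\ell M$ such that*
$$Z\le\dot{\mathcal E}+C\Big(\ell J+\nu\langle v,H\rangle+Q|\dot\ell|M+\frac{\nu\ell M}Q\Big).$$
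*The constants do not depend on $\ell$.*

*Proof.* With $S_k=1+z\mu_k/H_k$ and a small constant $\kappa>0$, define
$$\Phi^1_k=(k-\kappa z)\mu_k,\qquad\Phi^2_k=H_k\log S_k,\qquad\Phi^3_k=\int_0^{F_k}\log\frac2{y+e^{-\ell}}\,dy .$$
The first sequence produces $\alpha M$ at the cost of the gradient term $\Gamma$. The dissipation of the other two controls $\Gamma$.

*The first sequence.* With $y=k/z$, (2) and (11) give
$$\mathcal D\Phi^1_k\ge\alpha z\mu_k\big(y^3/C-C\kappa y^2+\kappa\big)-C(\nu z\mu_k+n\Delta_k).$$
Fix $\kappa$ so small that the first parenthesis is at least $\kappa/2$ for all $y\ge0$, and that $\kappa z\le\min(z,n)$. Then
$$\langle v,\mathcal D\Phi^1\rangle\ge\tfrac\kappa2\alpha M-C(\nu M+\Gamma).\tag{13}$$

*The second sequence.* $\Phi^2$ is a concave function of $(H,z\mu)$. Its tangent plane at site $k$ exceeds its value at site $k+1$ by $H_{k+1}\psi(S_{k+1}/S_k)$, where $\psi(\rho)=\rho-1-\log\rho$. Dropping the corresponding nonnegative term for $k-1$, we get
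$$\mathcal D\Phi^2_k\ge\Big(\log S_k-1+\frac1{S_k}\Big)\mathcal DH_k+\frac{\mathcal D(z\mu)_k}{S_k}+V_{k+1}H_{k+1}\psi\Big(\frac{S_{k+1}}{S_k}\Big).$$
The first coefficient lies in $[0,\log S_k]$. We have $e^{-\ell}\log S_k\le z\mu_k$, and $\log S_0\lesssim\ell$ by Lemma 3(b). With $\mathcal H=n\sum_{k=0}^{n-1}v_kH_{k+1}\psi(S_{k+1}/S_k)$, (11) therefore yields
$$\langle v,\mathcal D\Phi^2\rangle\ge\mathcal H/C-\alpha M-C\big(\nu M+\Gamma+\ell J+|\dot\ell|M\big).\tag{14}$$

*The third sequence.* $\Phi^3$ is concave in $F$, with derivative in $[0,2\ell]$. Its tangent gap from $k$ to $k+1$ is at least $\mu_{k+1}^2/(2H_{k+1})$. Let $\mathcal I=n\sum_{k=0}^nv_{k-1}\mu_k^2/H_k$, whose $k=0$ term is at most $J$. The same argument and (10) give
$$\langle v,\mathcal D\Phi^3\rangle\ge\mathcal I/C-C\big(\ell J+Q|\dot\ell|M\big).\tag{15}$$

*The gradient term.* Put $s_k=\mu_k/H_k$. Since $H_{k+1}=H_k+\mu_{k+1}$,
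$$\mu_{k+1}-\mu_k=\frac{\mu_{k+1}^2}{H_{k+1}}+H_k\Big(s_{k+1}+\frac1z\Big)\Big(1-\frac{S_k}{S_{k+1}}\Big).$$
For $\rho\ge1$ we have $\psi(\rho)\ge\frac12(1-1/\rho)^2$. So for any $\delta\in(0,1]$, the last term is at most
$$\delta H_k\psi(S_{k+1}/S_k)+\delta^{-1}H_k(s_{k+1}^2+z^{-2}).$$
By (8), positive increments make up at least half of $\Gamma$. Hence
$$\Gamma\le2J+2\delta\mathcal H+\frac4\delta\big(\mathcal I+\nu\langle v,H\rangle\big),\qquad\nu M\le\mathcal I+\nu\langle v,H\rangle,\tag{16}$$
where the second bound follows from $\mu_k/z\le\mu_k^2/H_k+H_k/z^2$.

*Combination.* Let $\Phi=\Phi^1+\frac\kappa4\Phi^2+C_3\Phi^3$. Add (13)–(15) with these weights and apply (16), choosing first $\delta$ small and then $C_3$ large. The result is
$$\langle v,\mathcal D\Phi\rangle\ge\tfrac\kappa4Z-C\big(\ell J+\nu\langle v,H\rangle+Q|\dot\ell|M\big).$$
Finally, $|\Phi_k|\lesssim(k+z)\mu_k+\ell F_k$, so $\sum_{k\le3Qz}w_k|\Phi_k|\lesssim Q\ell M$ by (9) and (10). Lemma 4 proves the claim for $\mathcal E=\frac4\kappa\langle v,\Phi\rangle$. ∎

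### B.4 Summing over blocks

**The weight of a block.** Put
$$b_j=\min\big\{n^{-1/4}\nu_j^{3/4},\ (\nu_j\tau_j/n)^{1/2}\big\}\gtrsim1/n .$$
We have $\beta/z=(\beta/n)^{1/4}\alpha^{1/4}\nu^{3/4}$ and $1/z=(\nu/n)^{1/2}$. Hölder's inequality therefore gives $\int_{I_j}\beta/z\lesssim b_j$. By (9) and (12),
$$R\lesssim\sum_jb_j(Z_j+Z_{j+1}).\tag{17}$$

**The choice of $\ell$.** Let $r=2C_*(L/n)^{1/4}$. For a parameter $\zeta\in(0,1]$, define
$$\ell_j=\min\Big\{\frac r{b_j},\frac{C_*}{\nu_j}\Big\},\qquad\ell(t)=\min_j\big\{\ell_j+\zeta\operatorname{dist}(\vartheta(t),[j-1,j])\big\}.$$
Then $1\le\ell\le\ell_j$ on $I_j$, and $|\dot\ell|\le\zeta(\alpha+\nu)$. In particular, $\ell$ changes by at most a factor $3$ over two consecutive blocks. Set $\mathcal Z=1+\int_0^TZ/\ell\,dt<\infty$. From (12) and (17),
$$\sum_j\max_{I_j}\frac M\ell\lesssim\mathcal Z,\qquad R\lesssim r\mathcal Z.\tag{18}$$

**Absorbing the errors.** Divide Lemma 5 by $\ell$ and integrate, treating $\dot{\mathcal E}/\ell$ by parts. The endpoint bounds on $M$ and (7) give
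$$\mathcal Z\lesssim Q+R+Q\zeta\mathcal Z+\frac1Q\int_0^T\nu M\,dt+\int_0^T\frac{\nu\langle v,H\rangle}\ell\,dt,$$
with a constant independent of $Q$ and $\zeta$. Since $\nu_j\le C_*/\ell_j$, (18) gives $\int\nu M\lesssim\mathcal Z$.

By (10), $\langle v,H\rangle\lesssim Q\min(M,A)+Qe^{-\ell}A$. On blocks with $\nu_j\le\zeta$, the first term contributes $O(Q\zeta\mathcal Z)$ in total, again by (18). On the other blocks $\ell\le C_*/\zeta$, so $A\le e^{C_*/\zeta}e^{-\ell}A$.

Now fix $Q$ large and then $\zeta$ small, so that the terms containing $\mathcal Z$ can be moved to the left. This leaves
$$\mathcal Z\lesssim1+R+\sum_i\max_{I_i}\big(e^{-\ell}A\big).\tag{19}$$

**The remaining sum.** On $I_i$ we have $e^{-\ell}\lesssim\sum_je^{-\ell_j-\zeta|i-j|}$. Also, $A$ on $I_i$ is at most $\min_{I_j}A$ plus the variation of $A$ over the blocks from $i$ to $j$ inclusive. Summing the geometric series gives
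$$\sum_i\max_{I_i}\big(e^{-\ell}A\big)\lesssim\sum_je^{-\ell_j}\min_{I_j}A+\int_0^T|\dot A|\,dt .$$
By (7), the integral and the terms with $\ell_j=C_*/\nu_j$ are $O(1+R)$ in total.

Every other block has $r=\ell_jb_j$ and $\nu_j\le C_*/\ell_j$. The two expressions in $b_j$ then give $r^4\le C_*^3\ell_j/n$ and $r^2\le C_*\ell_j\tau_j/n$. Hence $\ell_j\ge2L$ and $\ell_j\tau_j\ge\sqrt N$, and so
$$e^{-\ell_j}\le\ell_je^{-\ell_j}\,\tau_j/\sqrt N\le e^{-L}\tau_j/\sqrt N .$$
These terms sum to at most $1$, by the definition of $L$.

Thus (19) gives $\mathcal Z\lesssim1+R$, and (18) gives $R\le Cr(1+R)$. For $T\le e^{\epsilon N}$ with $\epsilon$ small, $Cr\le\frac12$. Therefore $R\lesssim r$, which proves the upper bound in Theorem 1. ∎

## Appendix C. The two-step schedule

**The potential.** At fixed $\beta$, put
$$\Psi(k)=2\sum_{0\le i<k}(\operatorname{artanh}a_i-\beta a_i),\qquad a_i=\frac{2i+1}{N+1}.$$
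Up to bounded factors, the stationary laws of $K$, of the symmetric chain and of $X$ are proportional to $e^{-\Psi(|k|)}$. This holds because their successive ratios agree with those of $e^{-\Psi}$ up to factors $1+O(1/n)$. We use the standard hitting formulas for birth-and-death chains.

**Freezing.** At $\beta_f$, choose $k_1\asymp n$ so that $\Psi(k)-\Psi(k+1)\asymp(k+1)/n$ for $k\le k_1$. The edge resistances on this range are $\asymp e^{\Psi(k)}$, up to a common factor. From $\sqrt n\le k\le k_1$, each of the three chains therefore reaches $k_1$ before $0$ with probability $\gtrsim1$. Each excursion from $k_1$ reaches $0$ with probability at most $e^{-n/C}$, and at most $NT$ jumps are expected in all. So if $\beta=\beta_f$ on $[T/2,T]$ and $T\le e^{\epsilon N}$,
$$u_{T/2}(k)\gtrsim1\qquad\text{for }k\ge\sqrt n.\tag{20}$$

**Comparison with equilibrium.** Hold $\beta_1$ on $[0,T/2]$, and let $\pi$ be the equilibrium law of $K$ at $\beta_1$. Consider the chain on $\{0,\dots,n\}$ with rates $W_k^\pm$ for $k\ge1$ and up rate $2W_0^+$ at $0$. Its stationary law is proportional to $(2-\mathbf 1_{k=0})\pi(k)$. This law is comparable to that of $|K|$ under $\pi$, and its likelihood ratio against the law of $|K_0|$ is increasing. A stationary copy of this chain can therefore be coupled to stay above $|K_t|$. By (4), (5) and the stationarity of $\pi$,
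$$D\gtrsim\int_0^{T/2}\beta_1\,\mathbb E_\pi w_{|K|-1}\,dt\asymp\pi(u_{T/2})-\pi(u_0).\tag{21}$$

Since $\pi(k)-\pi(-k)\asymp\pi(k)k/n$ for $k>0$, we have $\pi(u_t)\asymp\mathbb E_\pi[|K|u_t(|K|)]/n$. Markov's inequality gives $u_0(k)\le2E_k/T$, where
$$E_k\lesssim\frac1n\sum_{i=1}^k\sum_{j=i}^ne^{\Psi(i)-\Psi(j)}$$
is the mean time for the symmetric chain at $\beta_1$ to reach $0$ from $k$.

**Two choices of $\beta_1$.** We use $\operatorname{artanh}a-a\ge a^3/3$, and $\operatorname{artanh}a-a\le a^3$ for $a^2\le\frac23$.

(i) Let $\beta_1=1-1/t_1$ with $2\le t_1\le\sqrt n$, and put $s=\sqrt{nt_1}$. The increments of $\Psi$ on $[0,2s+1]$ are $O(1/s)$, and $\Psi(j)-\Psi(i)\gtrsim(j^2-i^2)/s^2$ for $j\ge i$. Hence $\mathbb E_\pi K^2\lesssim s^2$ and $E_k\lesssim ks/n$. It follows that $\mathbb E_\pi[|K|E_{|K|}]\lesssim t_1s$.

(ii) Let $\beta_1=1+\sqrt{\Lambda/n}\le\min(\beta_f,\frac32)$ with $\Lambda\ge1$, and put $s=\frac14n^{3/4}\Lambda^{1/4}$. Then $\Psi$ is nonincreasing on $[0,2s+1]$, and $\Psi(j)-\Psi(i)\ge(j^4-i^4)/(Cn^3)-C\Lambda$ for $j\ge i$. Hence
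$$E_k\lesssim\frac{e^{C\Lambda}}n\sum_{i=1}^n\min\Big(n^{3/4},\frac{n^3}{i^3}\Big)\lesssim t_1:=\sqrt n\,e^{C\Lambda}.$$

In both cases $s\ge\sqrt n$, and the bound on the increments gives $\pi(|K|\ge s)\gtrsim1$. With (20), we obtain
$$\pi(u_{T/2})\gtrsim\frac{\mathbb E_\pi|K|}n\gtrsim\frac sn,\qquad\pi(u_0)\lesssim\frac{t_1}T\cdot\frac{\mathbb E_\pi|K|}n .$$
So (21) gives $D\gtrsim s/n$ whenever $T\ge C_4t_1$, for a large constant $C_4$.

If $T/\sqrt n$ exceeds a large enough constant, use (ii) with $\Lambda$ a small multiple of $L$. This gives $D\gtrsim(L/n)^{1/4}$. Otherwise use (i) with $t_1=\min(T/C_4,\sqrt n)$, which gives $D\gtrsim\sqrt{T/n}$. This completes the proof of Theorem 1. ∎

## Appendix D. The feedback rule

The upper bound in Theorem 2 is (1). For $T\le\sqrt N$, the lower bound follows from Theorem 1. We construct the rule for larger $T$.

**The test.** Let $\mathbb P_h$ be the path law of the chain at $\beta_f$ with field $h/N$, from an arbitrary fixed state. Let $\Sigma_t$ be the derivative at $h=0$ of the log-likelihood of the path up to time $t$. It does not depend on $h$. Under $\mathbb P_0$ it is a martingale whose jumps have size $\asymp1/N$ and total rate $\asymp N$.

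For $t\ge1$ its variance is therefore $\asymp t/N$, and its fourth moment is $O(t^2/N^2)$. As it has mean zero, $\mathbb P_0(\Sigma_t\ge\sqrt{t/(C_5N)})\gtrsim1$ for a constant $C_5$ independent of $h$.

Given a threshold $N^{-1/2}\le\sigma\lesssim1$, the test lasts $t_2=C_5N\sigma^2$ sweeps and *passes* if $\Sigma$ reaches $\sigma$. Since $\mathbb E_0[d\mathbb P_0/d\mathbb P_{\pm h}]\le e^{Ct_2/N}$, the Cauchy–Schwarz inequality gives $\mathbb P_{\pm h}(\text{pass})\gtrsim1$.

If $\mathcal N_t$ counts the jumps, Taylor's formula gives
$$\log\frac{d\mathbb P_h}{d\mathbb P_{-h}}\Big|_t=2h\Sigma_t+O\Big(\frac{\mathcal N_t+Nt}{N^3}\Big).$$
At the first passage, $\Sigma=\sigma+O(1/N)$. Under either law, $\mathcal N_{t_2}\le2Nt_2$ except with probability $O(1/N)$. Changing measure at the first passage time yields
$$\mathbb P_h(\text{pass})=e^{2h\sigma}\,\mathbb P_{-h}(\text{pass})+O(1/N).\tag{22}$$

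**A round.** Let $t_0=\log^3N$. A round holds $\beta=0$ for $t_0$ sweeps, holds $\beta_f$ for $t_0$ sweeps, and then applies the test to the path of $|K|$.

Except with probability $O(1/N)$, the first stage redraws every spin, so it gives an independent uniform start. At $\beta_f$, the mean time for $X$ to reach $k_1$ from any lower state is at most
$$\frac Cn\sum_{k<k_1}\sum_{i\le k}e^{\Psi(k)-\Psi(i)}\lesssim\log N .$$
So, except with probability $O(1/N)$, $|K|$ reaches $k_1$ during the second stage. By the excursion bound of Appendix C, the sign then stays fixed for $N^2$ sweeps at $\beta_f$, with the same exceptional probability.

While the sign is $\pm$, $|K|$ evolves under $\mathbb P_{\pm h}$. By the entropy bound behind (1), the state at the start of the test is within total variation $O(\sqrt{t_0/N})$ of a symmetric law. By (22), a round therefore passes with sign $\pm$ with probabilities $p_\pm\gtrsim1$ that satisfy
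$$p_+=e^{2h\sigma}p_-+O\big(\sqrt{t_0/N}\big).$$

**The rule.** Run at most $\varrho\le\log N$ rounds, and hold $\beta_f$ from the first pass onward. If all of them fail, run one more round and keep its result without a test. Any part of $T$ beyond the maximal length of this procedure is spent at the beginning, at $\beta=0$. Then
$$D=\big[1-(1-p_+-p_-)^\varrho\big]\tanh(h\sigma)+O\big(\sqrt{t_0/N}\big),\qquad\mathbb P(K_T=0)=o(1).$$

For $\sqrt N\le T\le\epsilon N$, take $\varrho=1$ and $t_2=T/2$. This gives $D\gtrsim\sqrt{T/N}$.

If $T/N\to\infty$, take $\sigma=\beta_f\bar m$ and $\varrho=\lfloor\min(\log N,\sqrt{T/N})\rfloor$. The procedure then fits within $T$ sweeps, none of its parameters depends on $h$, and $\operatorname{logit}q_{\rm chain}\to2\beta_fh\bar m$. Hence $c\to1$. ∎
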